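\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{The Limits of Linear Time Clustering by Projections for High Dimensional Gaussian Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many fast clustering methods reach their data only through 1-dimensional projections, that is, through products of the $n\times p$ data matrix with vectors. We determine how many projections are needed to cluster $n$ points from a mixture of two arbitrary Gaussians in $\R^p$. If the components are at distance $c\sqrt p$, counting differences in both means and covariances, the answer is
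\[
M=\frac{n/c^2+p/c^4}{n+p},
\]
up to a constant factor when $n=O(p)$ and up to a factor $\ln^2 p$ in general. The lower bound is unconditional. It holds for well-conditioned components, and it allows adaptive queries, unlimited computation, and arbitrary linear measurements of the data. The upper bound is attained by an algorithm that runs in time $O(npM\ln p)$. Consequently, projection methods cluster every pair of Gaussians in quasi-linear time only at separation $\sqrt p$, up to logarithms, however many samples they are given, whereas polynomial time suffices at constant separation. This settles, for projection methods, the question of linear time clustering raised by Kushnir, Jalali and Saniee.
\end{abstract}

\section{Introduction}

Suppose that the rows $X_1,\ldots,X_n$ of a matrix $X\in\R^{n\times p}$ are drawn independently from $w_1\Nc(\mu_1,\Sigma_1)+w_2\Nc(\mu_2,\Sigma_2)$, with all parameters unknown. A clustering algorithm assigns one of two labels to each row. Its error is the fraction of rows whose label differs from the generating component, minimized over the two ways of naming the components.

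Polynomial time algorithms for this problem are well developed; see Table~\ref{tab}. The required distance between the means fell from order $\sqrt p$ \cite{Dasgupta} to an essentially dimension-free quantity through spectral methods \cite{VW}, and almost linear running time is known when the means are far apart compared with the largest standard deviation \cite{DKKLT}. Two Gaussians can also be far apart because their covariances differ. This case is handled by methods that work with $X_iX_i^T$ or higher powers \cite{JV,BDHKKK,ABBKS}, or with an $n\times n$ kernel matrix \cite{KC}. Their running times exceed the input size $np$ by polynomial factors.

\begin{table}[t]\footnotesize\centering
\begin{tabular}{|p{17mm}|p{33mm}|p{44mm}|p{50mm}|}\hline
Reference & Components & Separation (two components) & Cost\\\hline
\cite{Dasgupta} & Shared covariance & Means, order $\sqrt p$ & Quadratic in $n$\\\hline
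\cite{VW} & Spherical & Means, polylogarithmic & Singular value decomposition\\\hline
\cite{KJS} & Arbitrary & Means, $c\sqrt p$ & $\exp(O(1/c^2))$ projections\\\hline
\cite{DKKLT} & Bounded covariance & Means, polylogarithmic & Almost linear time\\\hline
\cite{JV,BDHKKK} & Arbitrary & Means or covariances & Polynomial time\\\hline
\cite{KC} & Centered, $n\asymp p$ & Covariances, $p^{1/4}$ & Full kernel matrix\\\hline
This paper & Arbitrary & Means or covariances, $c\sqrt p$ & $O(\min\{M\ln^2p,\,c^{-4}\})$ projections; $\Omega(M)$ are necessary\\\hline
\end{tabular}
\caption{Clustering two Gaussians to a fixed error, with weights bounded below.}\label{tab}
\end{table}

Kushnir, Jalali and Saniee \cite{KJS} asked whether Gaussian mixtures can be clustered accurately in linear time. They proposed the number of 1-dimensional projections as the resource to be traded against accuracy. Their algorithm tries random directions until one separates the data. It applies to arbitrary covariances, but it needs the means to be about $\sqrt p$ apart, and its number of projections grows exponentially as the separation drops below that scale. It is natural to ask whether better chosen projections can do, in quasi-linear time, what the polynomial time algorithms do.

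We show that they cannot, and we find the tradeoff. Let $\lambda>0$ be the largest eigenvalue of $\Sigma_1$ and $\Sigma_2$. We call the components \emph{$c$-separated} if
\begin{equation}\label{eq:sep}
\Delta^2\triangleq\frac{\|\mu_1-\mu_2\|^2}{\lambda}+\frac{\|\Sigma_1-\Sigma_2\|_F^2}{\lambda^2}\ \geq\ c^2p .
\end{equation}
Every pair that is $c$-separable in the sense of \cite{KJS} satisfies \eqref{eq:sep}. When all eigenvalues are of order $\lambda$, the quantity $\Delta^2$ is the symmetrized Kullback--Leibler divergence of the components, up to constants. Put
\begin{equation}\label{eq:M}
D=\frac{n}{c^2}+\frac{p}{c^4},\qquad M=\frac{D}{n+p}.
\end{equation}
We prove that $o(D)$ adaptive linear measurements of $X$, and hence $o(M)$ projections, do no better than random guessing on some $c$-separated mixture. We also prove that $O(M\ln^2p)$ projections achieve any prescribed error on every such mixture, and that $O(M)$ suffice when $n=O(p)$.

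For example, when $n=p$ the number of projections is $\Theta(p^2/\Delta^4)$. It rises from a constant at $\Delta=\sqrt p$ to order $p$ at $\Delta=p^{1/4}$, below which clustering is impossible. When $\Delta$ is a large constant, $O(p^2)$ samples suffice for a polynomial time algorithm, but $\Omega(p)$ projections are needed for every sample size.

To our knowledge, no lower bound beyond logarithmic was known for the number of matrix--vector products needed to cluster two well-conditioned Gaussians. The closest results are the bound of order $\ln p$ for finding a leading eigenvector with a constant gap \cite{SER}, and the linear bound for ill-conditioned regression \cite{BHSW}, which also uses Wishart matrices. For general linear measurements, \cite{KW} bounds the number of adaptive rounds in low-rank recovery. Other limits concern a fixed number of first-order iterations \cite{CMW}, bounded memory \cite{DH}, or conjectured barriers to polynomial time \cite{DKS,DDW}. The gap found here lies inside the region where polynomial time algorithms exist.

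The lower bound rests on the following observation. If the covariances are known and lie within $c$ of the identity in operator norm, one measurement carries $O(c^2)$ nats about the labels. This explains the term $n/c^2$. If the covariances are random, the information is governed instead by the deviation from the identity of the \emph{posterior mean} of the inverse covariance, even when the measurements are adaptive. For a Wishart prior this deviation is about $c^2\sqrt{n/p}$, which gives the term $p/c^4$. We prove this with the Gaussian logarithmic Sobolev inequality \cite{Gross}, which was used to control divergences along a fixed subspace in \cite{Zahm}.

Our lower bound concerns access to the data. A dense product costs $np$ operations, so the bound is a running time bound for methods built from such products, including power and Lanczos iterations, Lloyd's algorithm, and gradient methods for projection pursuit. It is not a time lower bound for arbitrary programs, which may read all of $X$ or group many products into a fast matrix multiplication.

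Section~\ref{sec:back} defines the model, and Section~\ref{sec:main} states the main results. Section~\ref{sec:gen} extends them to algorithms that know the norms of the points and to log-concave components. Section~\ref{sec:alg} describes the algorithm. The longer proofs are in the Appendix.

\section{Background}\label{sec:back}

A \emph{measurement} of $X$ is a number $\sum_{i,j}A_{ij}X_{ij}$, where the algorithm chooses $A\in\R^{n\times p}$. A \emph{projection} is a product $Xa$ with $a\in\R^p$, or a product $X^Tb$ with $b\in\R^n$. The first kind projects all points on a line, and the second forms a weighted sum of points. Answers are exact. Each query may depend on all earlier answers and on private randomness, and the computation between queries is unrestricted. An algorithm with $m$ projections makes at most $m(n+p)$ measurements, and $\min\{n,p\}$ projections reveal all of $X$.

For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a real random variable $Y$ we write $[Y]_q=(\E|Y|^q)^{1/q}$. The letter $C$ denotes a constant whose value may change from line to line.

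We use two facts about an $l\times k$ matrix $G$ of independent $\Nc(0,1)$ entries with $l\geq k$. For $t\geq0$, all its singular values satisfy
\begin{equation}\label{eq:DS}
|\sigma_i(G)-\sqrt l\,|\leq\sqrt k+t
\end{equation}
with probability at least $1-2\mathrm e^{-t^2/2}$ \cite[Thm.~II.13]{DS}. If $l\geq k+4$ and $t\geq1$, then \cite[Prop.~10.4]{HMT}
\begin{equation}\label{eq:HMT}
\Pr\Big(\frac1{\sigma_{\min}(G)}\geq\frac{\mathrm e\sqrt l}{l-k+1}\,t\Big)\leq t^{-(l-k)}.
\end{equation}
We also use Gross's inequality \cite{Gross}: if a real random variable $Z$ has density $R$ with respect to $\Nc(0,1)$, then
\begin{equation}\label{eq:LSI}
\KL(\mathrm{law}(Z)\,\|\,\Nc(0,1))\leq\tfrac12\E\big[(\ln R)'(Z)^2\big].
\end{equation}

\section{Main Results}\label{sec:main}

Throughout, $D$ and $M$ are given by \eqref{eq:M}, and $n,p\geq3$.

\subsection{The number of projections that is necessary}

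\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $0<c\leq1/160$, and consider any algorithm that makes at most $d$ measurements. Then there is a $c$-separated mixture with $w_1=w_2=\frac12$, $\mu_1=\mu_2=0$ and $\frac12I\preceq\Sigma_1,\Sigma_2\preceq2I$ on which its expected error is at least
\[
\frac12-C\Big(\sqrt{\frac dD}+\frac1{\sqrt n}+\frac1{\sqrt p}\Big).
\]
For an algorithm with $m$ projections, the same bound holds with $m/M$ in place of $d/D$.
\end{theorem}

The proof uses two lemmas about adaptive measurements of a random vector $x\in\R^q$. Fix a deterministic algorithm. By Gram--Schmidt, we may assume that it makes exactly $d\leq q$ measurements $z_t=\ip{a_t}{x}$, where $a_1,\ldots,a_d$ are orthonormal and $a_t$ is a function of $z_1,\ldots,z_{t-1}$. Let $A=[a_1,\ldots,a_d]$ and $z=A^Tx$.

\begin{lemma}\label{lem:score}
Let $x$ have a positive $C^1$ density $L$ with respect to $\Nc(0,I_q)$, with $\E\|\nabla\ln L(x)\|^2<\infty$. Then
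\[
\KL(\mathrm{law}(z)\,\|\,\Nc(0,I_d))\leq\tfrac12\E\big\|A^T\E[\nabla\ln L(x)\mid z]\big\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:cov}
Let $K$ be a random positive definite matrix such that $\|K\|$ and $\|K^{-1}\|$ have finite $16$th moments. Given $K$, let $x\sim\Nc(0,K)$, and assume that the unconditional density of $x$ is $C^1$. Put
\[
\alpha=\big\|\E[K^{-1}\mid x]-I\big\|,\qquad\beta=\|K\|\,\|K^{-1}-I\|^2 .
\]
Then $\KL(\mathrm{law}(z)\,\|\,\Nc(0,I_d))\leq d\,[\alpha+\beta]_4^2\,[\|K\|]_2$.
\end{lemma}

In Lemma~\ref{lem:cov}, the prior deviation $\|K^{-1}-I\|$ enters the divergence only through its fourth power. The second-order term involves the posterior mean, which can be far closer to the identity.

\subsection{The number of projections that is sufficient}

In the rest of this section, fix a prescribed error $e\in(0,\frac12)$ and a minimum weight $w\in(0,\frac12]$. The constant $C$ depends only on $e$ and $w$. We say that an algorithm \emph{succeeds} if its expected error is at most $e$ on every $c$-separated mixture with $w_1,w_2\geq w$. The algorithm knows $c$, $e$ and $w$. The means and covariances are arbitrary, and the covariances may be singular. Let $\ell=\ln\min\{n,p\}$.

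\begin{theorem}\label{thm:upper}
If $0<c\leq1$ and $CM\ell\leq\min\{n,p\}$, then Algorithm~\ref{alg} succeeds with at most $CM\ell^2$ projections and $CnpM\ell$ arithmetic operations.
\end{theorem}

A variant of the algorithm loses no logarithms.

\begin{theorem}\label{thm:const}
If $0<c\leq1$, $nc^4\geq C$ and $pc^2\geq C$, then there is an algorithm that succeeds with at most $Cc^{-4}$ projections, in time $Cnpc^{-4}+\mathrm{poly}(C/c)$.
\end{theorem}

\subsection{The tradeoff}

Let $m^*$ be the least number of projections with which some algorithm succeeds.

\begin{corollary}\label{cor:main}
Let $c\leq1/160$ and $n,p\geq C$. If $\min\{nc^4,pc^2\}\leq1/C$, then no algorithm succeeds, even with full access to $X$. If $\min\{nc^4,pc^2\}\geq C$, then
\[
M/C\ \leq\ m^*\ \leq\ C\min\{M\ell^2,\ c^{-4}\}.
\]
In particular, in the second case $m^*=\Theta(c^{-4})$ whenever $n=O(p)$.
\end{corollary}
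\begin{proof}
Full access amounts to $d=np$ measurements, and $np/D\leq\min\{nc^4,pc^2\}$. So Theorem~\ref{thm:lower} gives the first claim, as well as the lower bound on $m^*$. Theorem~\ref{thm:const} gives $m^*\leq Cc^{-4}$. It also gives $m^*\leq\min\{n,p\}$, since we can read $X$ and then run its algorithm. The latter bound is $O(M\ell)$ whenever the hypothesis of Theorem~\ref{thm:upper} fails. Finally, $M=\Theta(c^{-4})$ when $n=O(p)$.
\end{proof}

\begin{corollary}\label{cor:linear}
In the second case of Corollary~\ref{cor:main}, and whatever the sample size, $m^*$ is bounded if and only if $1/c$ is bounded, and $m^*\leq(\ln p)^{O(1)}$ if and only if $c\geq(\ln p)^{-O(1)}$.
\end{corollary}
\begin{proof}
Since $M\geq c^{-2}$, we have $c^{-2}/C\leq m^*\leq Cc^{-4}$.
\end{proof}

Thus the scale $\sqrt p$ assumed in \cite{KJS} is the right one for a projection method that must handle every pair of Gaussians in quasi-linear time. The obstruction comes from the covariance term in \eqref{eq:sep}. For separation in the means alone, spectral methods need much less.

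\begin{remark}
Mini-batches do not remove the obstruction. Suppose that $n\geq p$ and that each measurement costs at least $p$ operations. This is so for a dense inner product with one point, and for one coordinate of a weighted sum of $p$ or more points. Theorem~\ref{thm:lower} then forces $\Omega(np/c^2+p^2/c^4)$ operations, which matches the running time in Theorem~\ref{thm:upper} up to the factor $\ell$.
\end{remark}

\section{Generalization to Known Norms and to Other Distributions}\label{sec:gen}

The norms $\|X_i\|$ are not linear in the data, yet they can be computed in linear time, and distance-based methods use them. The lower bound survives if they are supplied for free to good precision.

\begin{theorem}\label{thm:norms}
Suppose that an algorithm with $m$ projections is first given the numbers $R_i=\|X_i\|^2+\nu\xi_i$, $i=1,\ldots,n$, where $\nu>0$ and the $\xi_i$ are independent standard logistic variables. Then the conclusion of Theorem~\ref{thm:lower} holds with the bound
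\[
\frac12-C\Big(\sqrt{\frac mM}+\sqrt{\frac{m(n+p)}{n\nu^2}}+c+\frac1{\sqrt n}+\frac1{\sqrt p}\Big).
\]
\end{theorem}

For $n\geq p$, this permits any precision $\nu\gg\sqrt m$, while the squared norms themselves fluctuate on the larger scale $\sqrt p$.

The upper bounds do not need Gaussian components. Suppose that each component is log-concave and satisfies the Poincar\'e inequality $\mathrm{Var}f\leq\lambda\E\|\nabla f\|^2$, and use this $\lambda$ in \eqref{eq:sep}. Then Theorems~\ref{thm:upper} and~\ref{thm:const} hold unchanged. Their proofs use only three properties of the components:
\begin{enumerate}
\item the Poincar\'e inequality, which passes to products and implies $\Sigma_j\preceq\lambda I$;
\item the bound $[f]_4\leq C[f]_2$ for polynomials $f$ of degree at most two, which holds for every log-concave law \cite{CW};
\item the fact that a 1-dimensional marginal scaled to unit variance has density at most $1$ \cite[Lemma~5.5]{LV}.
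\end{enumerate}

\section{Algorithm}\label{sec:alg}

Passing from $x$ to $xx^T$ turns a difference of covariances into a difference of means, as in \cite{JV,BDHKKK}. Evaluating a general linear function of $xx^T$ takes $p$ projections. We therefore shorten one of the two factors to $r$ coordinates and keep the other whole. This retains a fraction $r/p$ of the squared signal at the price of $O(r)$ projections. Shortening both factors could retain as little as $(r/p)^2$.

Let $P\in\R^{r\times p}$ select a uniformly random set of $r$ coordinates. For four points $x_1,\ldots,x_4$, put
\[
u=x_1-x_2+x_3-x_4,\qquad v=x_1-x_2-x_3+x_4,
\]
and define two \emph{features},
\[
\phi^{\rm lin}=u\in\R^p,\qquad\phi^{\rm quad}=(Pu)v^T\in\R^{r\times p}.
\]
Taking differences removes the need to estimate the overall mean. Features are treated as vectors, with the entrywise inner product and its norm $|\cdot|$. On each feature we run the power method with fresh batches \cite{MCJ,HP}.

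\begin{algorithm}[h]
\KwData{data matrix $X$, batch size $N$, width $r$, threshold $\varrho$}
\KwResult{a label for each row of $X$}
Draw $P$ and set $J=\lceil\log_4N\rceil$\;
Set aside batches $0,\ldots,J$ of $N$ quadruples each, and three reference points $x_2,x_3,x_4$, all disjoint. Call the other rows test points\;
\For{$\phi\in\{\phi^{\rm lin},\phi^{\rm quad}\}$}{
Let $\phi_{j,1},\ldots,\phi_{j,N}$ be the features of batch $j$\;
$h_0=N^{-1/2}\sum_ig_i\phi_{0,i}$, with independent $g_i\sim\Nc(0,1)$\;
$h_j=N^{-1}\sum_i\ip{h_{j-1}}{\phi_{j,i}}\phi_{j,i}$ for $j=1,\ldots,J$\;
Give each test point the score $f_i=\ip{h_J}{\phi(X_i,x_2,x_3,x_4)}$\;
Split the test points at the average score\;}
Return the split from $\phi^{\rm lin}$ if the within-group sum of squares of its scores is less than $\varrho$ times their total centered sum of squares. Otherwise return the split from $\phi^{\rm quad}$. Label the remaining rows arbitrarily\;
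\caption{ClusterByLifting}\label{alg}
\end{algorithm}

The parameters are chosen in the Appendix so that
\begin{equation}\label{eq:params}
r\leq p,\qquad rc^2\geq\Lambda,\qquad Nrc^4\geq\Lambda p,
\end{equation}
for a large constant $\Lambda$. The last two conditions correspond to the two terms of $D$.

For Theorem~\ref{thm:const}, we replace the power method by a cut-norm step, in the spirit of \cite{GV}. Take $r=p$ and only two batches, with features $\phi_1,\ldots,\phi_N$ and $\phi'_1,\ldots,\phi'_N$. For $s\in\{\pm1\}^N$, let
\begin{equation}\label{eq:cut}
h_s=\frac1N\sum_is_i\phi_i,\qquad F(s)=\frac1N\sum_j|\ip{h_s}{\phi_j'}|=\max_{s'\in\{\pm1\}^N}\frac1{N^2}\sum_{i,j}s_is'_j\ip{\phi_i}{\phi'_j}.
\end{equation}
The algorithm of Alon and Naor \cite{AN} finds, in time polynomial in $N$, a vector $s$ with $F(s)\geq\rho_0\max F$, where $\rho_0>0$ is an absolute constant. We use this $h_s$ in place of $h_J$.

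\appendices
\section{Proofs of the Lower Bounds}

In this appendix all constants are absolute.

\subsection{Proof of Lemma~\ref{lem:score}}
Given $z_1,\ldots,z_{t-1}$, the vector $x$ lies in the affine subspace $\{\ip{a_s}{x}=z_s,\ s<t\}$. Its conditional law has density proportional to $L$ with respect to the standard Gaussian measure on that subspace. This follows by induction on $t$ from Fubini's theorem, because $a_t$ is fixed once the earlier answers are given. In particular, $z\sim\Nc(0,I_d)$ when $L\equiv1$.

The conditional density of $z_t$ with respect to $\Nc(0,1)$ is therefore proportional to
\[
R(y)=\E_gL\Big(\sum_{s<t}z_sa_s+ya_t+g\Big),
\]
where $g$ is standard Gaussian on the orthogonal complement of $a_1,\ldots,a_t$. The moment assumption allows differentiation under the integral for almost every $y$, and gives
\[
(\ln R)'(z_t)=\E[\ip{a_t}{\nabla\ln L(x)}\mid z_1,\ldots,z_t].
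\]
By \eqref{eq:LSI} and Jensen's inequality, the $t$th term in the chain rule for the divergence is at most $\frac12\E\ip{a_t}{\E[\nabla\ln L(x)\mid z]}^2$. Summing over $t$ proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cov}}
Write $\Omega=K^{-1}$. Differentiating the mixture density gives
\begin{equation}\label{eq:score}
\nabla\ln L(x)=\big(I-\E[\Omega\mid x]\big)x .
\end{equation}
Hence $A^T\E[\nabla\ln L(x)\mid z]=\E[A^T(I-\Omega)x\mid z]$. Complete $A$ to an orthogonal matrix $[A,B]$, and write $x=Az+Bz'$.

The part $Az$ contributes $A^T(I-\E[\Omega\mid z])Az$. By Jensen's inequality its norm is at most $\E[\alpha\mid z]\,\|z\|$.

For the other part, condition also on $K$. The conditional law described in the preceding proof is then Gaussian, and
\[
\E[z'\mid K,z]=-(B^T\Omega B)^{-1}B^T\Omega Az=-(B^T\Omega B)^{-1}B^T(\Omega-I)Az .
\]
This vector has norm at most $\|K\|\,\|\Omega-I\|\,\|z\|$. So $Bz'$ contributes a vector of norm at most $\E[\beta\mid z]\,\|z\|$. By Lemma~\ref{lem:score} and the Cauchy--Schwarz and Jensen inequalities, the divergence is at most $\frac12[\alpha+\beta]_4^2\,(\E\|z\|^4)^{1/2}$.

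Finally, write $x=K^{1/2}g$ with $g$ standard Gaussian and independent of $K$. Given $K$, the algorithm measures $g$ adaptively along the linearly independent vectors $K^{1/2}a_t$. Let $\Pi$ be the orthogonal projection on their span. Then $\|\Pi g\|^2\sim\chi^2_d$ given $K$, by the case $L\equiv1$ above. Since $z=A^TK^{1/2}\Pi g$, we have $\E\|z\|^4\leq3d^2\E\|K\|^2$, and the lemma follows. \hfill$\square$

\subsection{The Wishart prior}
For integers $k\geq1$ and $\tau\geq100k$, write $\Sigma\sim\mathcal W(k,\tau)$ if $\Sigma^{-1}=G^TG/\tau$, where $G$ is a $(\tau+k)\times k$ standard Gaussian matrix.

\begin{lemma}\label{lem:wishart}
Let $\Sigma\sim\mathcal W(k,\tau)$ and $\Omega=\Sigma^{-1}$. Given $\Sigma$, let $Y\in\R^{l\times k}$ have independent $\Nc(0,\Sigma)$ rows.
\begin{enumerate}
\item[(a)] The density of $Y$ is proportional to $\det(I+Y^TY/\tau)^{-(\tau+k+l)/2}$.
\item[(b)] $[\|\Sigma\|]_{16}\leq C$ and $[\|\Omega-I\|]_{16}\leq C\sqrt{k/\tau}$.
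\item[(c)] If $l\geq k$, then $\big[\|\E[\Omega\mid Y]-I\|\big]_4\leq C\min\{\sqrt{kl}/\tau,\ \sqrt{k/\tau}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The joint density of $(\Omega,Y)$ is proportional to
\[
\det(\Omega)^{(\tau+l-1)/2}\exp\big(-\tfrac12\tr\big(\Omega(\tau I+Y^TY)\big)\big).
\]
As a function of $\Omega$, this is a Wishart density with $\tau+k+l$ degrees of freedom and scale matrix $(\tau I+Y^TY)^{-1}$. Its normalizing constant gives (a), and its mean gives
\begin{equation}\label{eq:post}
\E[\Omega\mid Y]-I=\big((k+l)I-Y^TY\big)(\tau I+Y^TY)^{-1}.
\end{equation}
Part (b) follows by integrating the tail bounds \eqref{eq:HMT} and \eqref{eq:DS}.

If $l\geq\tau$, the minimum in (c) is $\sqrt{k/\tau}$, and (c) follows from (b) by Jensen's inequality. If $k\leq l<\tau$, write $Y=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. The norm of \eqref{eq:post} is at most
\[
\tau^{-1}\big(\|\Sigma\|\,\|Z^TZ-lI\|+l\,\|\Sigma\|\,\|\Omega-I\|+k\big).
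\]
By \eqref{eq:DS}, $[\|Z^TZ-lI\|]_8\leq C\sqrt{kl}$. Also $l\sqrt{k/\tau}\leq\sqrt{kl}$ and $k\leq\sqrt{kl}$. Now (c) follows from (b) and H\"older's inequality.
\end{proof}

The law in (a) is the matrix $t$ distribution. Since $\det(I+Y^TY/\tau)=\det(I+YY^T/\tau)$, transposing $Y$ merely exchanges the roles of $k$ and $l$, as observed by Dickey \cite{Dickey}.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\tau=\lfloor p/(256c^2)\rfloor$, so that $\tau\geq100p$. Draw $\Sigma_1,\Sigma_2$ independently from $\mathcal W(p,\tau)$, with $\Omega_j=\Sigma_j^{-1}=G_j^TG_j/\tau$. Encode the labels by a uniform vector $y\in\{\pm1\}^n$. We bound the error averaged over this prior, so we may take the algorithm to be deterministic.

\emph{Step 1: the pair is usually $c$-separated.} By \eqref{eq:DS} with $t=\sqrt p$, the event
\[
\mathcal E=\{\tfrac12I\preceq\Omega_1,\Omega_2\preceq2I\}
\]
has probability at least $1-4\mathrm e^{-p/2}$. Split $G_j=[G_j',G_j'']$ into its first $\lfloor p/2\rfloor$ and last $\lceil p/2\rceil$ columns. An off-diagonal block of $\tau(\Omega_1-\Omega_2)$ equals $G_1'^TG_1''-G_2'^TG_2''$. Conditioning on $G_1',G_2'$ shows that this block has the form $H^{1/2}Z$, where $H=G_1'^TG_1'+G_2'^TG_2'$ and $Z$ is standard Gaussian with at least $2p^2/9$ entries.

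On $\mathcal E$ we have $H\succeq\tau I$. By Chebyshev's inequality, $\|Z\|_F^2\geq p^2/8$ with probability at least $1-C/p^2$. When both events hold, $\|\Omega_1-\Omega_2\|_F^2\geq p^2/(4\tau)$. Since $\Omega_1-\Omega_2=\Omega_1(\Sigma_2-\Sigma_1)\Omega_2$ and $\lambda\leq2$, we get
\[
\|\Sigma_1-\Sigma_2\|_F^2/\lambda^2\geq p^2/(256\tau)\geq c^2p .
\]
So the pair has all the properties stated in the theorem with probability at least $1-C/p^2$.

\emph{Step 2: the answers are close to pure noise.} Condition on $y$. The rows from component $j$ form an $n_j\times p$ matrix $X^{(j)}$, and the two matrices are independent. Ignore an empty one. If $n_j\geq p$, then $X^{(j)}$ has the law of $Y$ in Lemma~\ref{lem:wishart} with $(k,l)=(p,n_j)$. If $n_j<p$, then by part (a) its \emph{transpose} has that law with $(k,l)=(n_j,p)$. In both cases $k\leq l$, $k\leq p$ and $kl\leq np$.

We have thus represented $X\in\R^{np}$ as a Gaussian vector with a random covariance $K$. After a reordering of coordinates, $K$ is block diagonal and consists of copies of at most two independent matrices with laws $\mathcal W(k,\tau)$. Let
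\[
\omega=\min\{\sqrt{np}/\tau,\ \sqrt{p/\tau}\}.
\]
Lemma~\ref{lem:wishart}(c) gives $[\alpha]_4\leq C\omega$. For each block, $k/\tau\leq\omega$ because $k\leq\min\{n,p\}$. So Lemma~\ref{lem:wishart}(b) and H\"older's inequality give $[\beta]_4\leq C\omega$ and $[\|K\|]_2\leq C$. By Lemma~\ref{lem:cov},
\[
\KL(\mathrm{law}(z\mid y)\,\|\,\Nc(0,I_d))\leq Cd\omega^2\leq Cdn\min\Big\{\frac{c^4}p,\frac{c^2}n\Big\}\leq C\,\frac{dn}D .
\]
The reference law does not depend on $y$. Hence the mutual information satisfies $I(y;z)\leq Cdn/D$.

\emph{Step 3: from information to error.} The output $\hat y\in\{\pm1\}^n$ has error $\frac12-|\ip y{\hat y}|/(2n)$. If $y$ and $z$ were independent, we would have $\E\exp(s|\ip y{\hat y}|)\leq2\exp(ns^2/2)$ for all $s>0$. The variational formula for the divergence therefore gives $s\E|\ip y{\hat y}|\leq I(y;z)+\ln2+ns^2/2$. Optimizing over $s$,
\[
\E|\ip y{\hat y}|\leq\sqrt{2n(I(y;z)+\ln2)} .
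\]
The average error is thus at least $\frac12-C\sqrt{d/D}-C/\sqrt n$. The pairs excluded in Step 1 contribute at most $C/p^2$ to this average. Some remaining pair therefore attains the stated bound. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:norms}}
Use the same prior, and let $R=(R_1,\ldots,R_n)$. By Steps 1 and 3, it suffices to bound $I(y;R)+I(y;z\mid R)$.

The labels are independent of the covariances, so $I(y;R)\leq nI(y_1;R_1\mid\Sigma_1,\Sigma_2)$. The law of $R_1$ under component $j$ depends only on the eigenvalues of $\Sigma_j$. We may therefore replace both covariances by diagonal matrices with sorted entries. On $\mathcal E$, the symmetrized divergence between the resulting Gaussians is at most
\[
\frac C\tau\sum_{i=1}^p\big(\sigma_i(G_1)-\sigma_i(G_2)\big)^2,
\]
and it bounds the conditional information by convexity and data processing. Each $\sigma_i$ is a 1-Lipschitz function of the entries, so it has variance at most $1$. Off $\mathcal E$, the conditional information is at most $\ln2$. Hence $I(y;R)\leq Cn(c^2+\mathrm e^{-p/2})$.

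Now fix $R$. By adding queries, we may assume that the algorithm makes exactly $\min\{m,n,p\}$ linearly independent projections of each kind. Its measurements then span a space of fixed dimension, consisting of matrices of rank at most $2m$. Thus $\|A^T\mathrm{vec}(S)\|^2\leq2m\|S\|^2$ for every $S\in\R^{n\times p}$.

Apply Lemma~\ref{lem:score} to the law of $X$ given $y$ and $R$. The gradient of its log-density with respect to the Gaussian is a sum of two matrices. The first is \eqref{eq:score}, which multiplies each $X^{(j)}$ on one side by a matrix of norm at most $\alpha$. Its operator norm is at most $2\alpha\|X\|$. The second comes from the likelihood of $R$. The logistic log-density has slope at most $1$ in absolute value, so this matrix is $X$ multiplied by a diagonal matrix of norm at most $2/\nu$. Since $[\|X\|]_4\leq C\sqrt{n+p}$, averaging over $y$ and $R$ gives
\[
I(y;z\mid R)\leq Cm(n+p)(\omega^2+\nu^{-2})\leq Cn\Big(\frac mM+\frac{m(n+p)}{n\nu^2}\Big).
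\]
This proves the theorem. \hfill$\square$

\section{Proofs of the Upper Bounds}

The algorithms are invariant under rescaling of the data, so assume $\lambda=1$. In this appendix $C$ depends only on $w$, and $\epsilon>0$ is a small parameter. The symbol $o(1)$ denotes a quantity that tends to zero with $\epsilon$, uniformly in everything except $w$.

If $f$ is a polynomial of degree at most two in at most eight independent samples of the mixture, then
\begin{equation}\label{eq:hyper}
\E f^4\leq C(\E f^2)^2 .
\end{equation}
Indeed, this holds conditionally on the labels by property 2) of Section~\ref{sec:gen}, and each pattern of labels has probability at least $w^8$.

\subsection{One of the two features carries the signal}
For a quadruple $x_1,\ldots,x_4$, let $t_i\in\{0,1\}$ indicate that $x_i$ comes from component 1. Put $\kappa=\sqrt{4w_1w_2}\in[\sqrt{2w},1]$, and attach to the two features the variables
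\[
\zeta^{\rm lin}=(t_1-t_2+t_3-t_4)/\kappa,\qquad\zeta^{\rm quad}=(t_1+t_2-t_3-t_4)/\kappa .
\]
Each has second moment $1$. Call a feature $\phi$ \emph{good} if $\phi=\zeta\delta+\eta$, where $\delta\neq0$ is deterministic and
\begin{equation}\label{eq:good}
\E\ip h\eta^2\leq\epsilon|\delta|^2|h|^2\ \text{ for all }h,\qquad\E\ip\phi{\phi'}^2\leq\epsilon N|\delta|^4 .
\end{equation}
Here $\phi'$ is an independent copy of $\phi$, and $P$ is held fixed.

\begin{lemma}\label{lem:good}
Suppose that \eqref{eq:params} holds with $\Lambda$ sufficiently large in terms of $\epsilon$ and $w$. For every $c$-separated mixture, either $\phi^{\rm lin}$ is good, or $\phi^{\rm quad}$ is good with probability at least $1-\epsilon$ over $P$.
\end{lemma}
\begin{proof}
Let $\mu=\mu_1-\mu_2$. Note that \eqref{eq:params} implies $N\geq\Lambda$. Both $\E uu^T$ and $\E vv^T$ are at most $4I+\mu\mu^T$.

For $\phi^{\rm lin}$ take $\delta=\kappa\mu$. Then $\E\eta\eta^T\preceq4I$ and $\E\ip u{u'}^2\leq C(p+\|\mu\|^4)$. So $\phi^{\rm lin}$ is good if $\|\mu\|^4\geq C\epsilon^{-2}(1+p/N)$.

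Otherwise, since $1+p/N\leq2rc^2/\Lambda$, we have
\begin{equation}\label{eq:smallmu}
1+\|\mu\|^4\leq\frac{C}{\epsilon^2\Lambda}\,rc^2 .
\end{equation}
For large $\Lambda$ this gives $\|\mu\|^4\leq r$ and $\|\mu\|^2\leq pc^2/2$. Hence $\|\Sigma_1-\Sigma_2\|_F^2\geq pc^2/2$ by \eqref{eq:sep}. The rows of $\Sigma_1-\Sigma_2$ have norm at most $1$. So $\|P(\Sigma_1-\Sigma_2)\|_F^2$ has mean at least $rc^2/2$ and variance at most its mean. It is therefore at least $rc^2/4$ with probability at least $1-8/\Lambda$. Fix such a $P$ and take $\delta=\kappa P(\Sigma_1-\Sigma_2)$, so that $|\delta|^2\geq rc^2/C$.

Given the four labels, $u$ and $v$ have means $\bar u,\bar v$ of norm at most $2\|\mu\|$, and cross-covariance $(t_1+t_2-t_3-t_4)(\Sigma_1-\Sigma_2)$. The conditional mean of $\ip h\eta$ is thus $(P\bar u)^Th\bar v$, which is at most $4\|\mu\|^2|h|$ in absolute value. The gradient of $(Pu)^Thv$ with respect to each $x_i$ is $\pm P^Thv\pm h^TPu$. By the Poincar\'e inequality, the conditional variance is at most $C(1+\|\mu\|^2)|h|^2$. Hence $\E\ip h\eta^2\leq C(1+\|\mu\|^4)|h|^2$, and \eqref{eq:smallmu} gives the first condition in \eqref{eq:good}.

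For the second condition, the Cauchy--Schwarz inequality and \eqref{eq:hyper} give
\[
\E\ip\phi{\phi'}^2=\E\big[\ip{Pu}{Pu'}^2\ip v{v'}^2\big]\leq C(r+\|\mu\|^4)(p+\|\mu\|^4)\leq Crp\leq\frac C\Lambda N(rc^2)^2 .
\]
This is at most $\epsilon N|\delta|^4$ for large $\Lambda$.
\end{proof}

\subsection{Finding a discriminant}
Call $h$ \emph{$\rho$-accurate} for $\phi$ if $\E(\ip h\phi-a\zeta)^2\leq\rho a^2$ for some $a\neq0$. The expectation is over a fresh quadruple.

\begin{lemma}\label{lem:power}
If $\phi$ is good, then $h_J$ is $o(1)$-accurate with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Scale $\phi$ so that $\Gamma=\E\,\phi\otimes\phi$ has top eigenvalue $1$, and let $\psi$ be a corresponding unit eigenvector. For every unit $h$, \eqref{eq:good} gives
\[
\big|[\ip h\phi]_2-|\ip h\delta|\big|\leq\sqrt\epsilon\,|\delta| .
\]
It follows that $|\delta|$ and $|\ip\psi\delta|$ are both $1+O(\sqrt\epsilon)$. After a choice of sign,
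\begin{equation}\label{eq:psi}
[\ip\psi\phi-\zeta]_2\leq C\sqrt\epsilon .
\end{equation}
Restricting $\Gamma$ to $\delta^\perp$ shows that its second eigenvalue is at most $2\epsilon$. Also $1\leq\tr\Gamma^2=\E\ip\phi{\phi'}^2\leq2\epsilon N$. In particular $N\geq1/(2\epsilon)$, so $J/N=o(1)$.

Let $H$ be positive semidefinite. Expanding it in eigenvectors and using \eqref{eq:hyper}, we have $\E[\ip h\phi^2\ip\phi{H\phi}]\leq C\ip h{\Gamma h}\tr(H\Gamma)$. Given $h_j$, the vector $h_{j+1}$ is an average of $N$ independent terms with mean $\Gamma h_j$. Therefore
\begin{equation}\label{eq:step}
\E[\ip{h_{j+1}}{Hh_{j+1}}\mid h_j]\leq\ip{\Gamma h_j}{H\Gamma h_j}+\frac CN\ip{h_j}{\Gamma h_j}\tr(H\Gamma).
\end{equation}
Let $\Gamma_\perp=\Gamma-\psi\otimes\psi$, $a_j=\ip\psi{h_j}$ and $b_j=\ip{h_j}{\Gamma_\perp h_j}$. Put $A_j=\E a_j^2$ and $B_j=\E b_j$. Then $A_0=1$ and $B_0\leq2\epsilon N$. Taking $H=\psi\otimes\psi$ and $H=\Gamma_\perp$ in \eqref{eq:step} yields, for a fixed $C_1=C_1(w)$,
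\[
A_{j+1}\leq A_j+\frac{C_1}N(A_j+B_j),\qquad B_{j+1}\leq C_1\epsilon(A_j+B_j).
\]
Take $\epsilon$ small enough that $C_1\epsilon\leq\frac14$ and $3C_1(J/N+\epsilon)\leq1$. Induction then gives, for $j\leq J$,
\[
B_j\leq2\epsilon N4^{-j}+4C_1\epsilon,\qquad A_j\leq1+3C_1(J/N+\epsilon)\leq2 .
\]
The sequence $a_j$ is a martingale, so $\E(a_J-a_0)^2=A_J-1$. Since $4^J\geq N$, we conclude that $\E[(a_J-a_0)^2+b_J]=o(1)$.

Given batch $0$, the variable $a_0$ is centered Gaussian with variance $N^{-1}\sum_i\ip\psi{\phi_{0,i}}^2$. By \eqref{eq:hyper} and Chebyshev's inequality, this variance is at least $\frac12$ with probability $1-C/N$. Markov's inequality and the boundedness of the Gaussian density now show that, with probability $1-o(1)$,
\[
\E_\phi\ip{h_J-a_0\psi}\phi^2=(a_J-a_0)^2+b_J=o(1)\,a_0^2 .
\]
Together with \eqref{eq:psi}, this proves the lemma with $a=a_0$.
\end{proof}

\begin{lemma}\label{lem:cut}
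If $\phi$ is good, then with probability $1-o(1)$ every $s$ with $F(s)\geq\rho_0\max F$ in \eqref{eq:cut} gives an $o(1)$-accurate $h_s$.
\end{lemma}
\begin{proof}
Scale so that $|\delta|=1$. Let $\Gamma=\E\,\phi\otimes\phi$ and $\Xi=\E\,\eta\otimes\eta$. Then $\|\Xi\|\leq\epsilon$, $\|\Gamma\|=1+o(1)$ and $\tr\Gamma^2\leq\epsilon N$, so again $N\geq1/(2\epsilon)$. Since $\Xi\preceq2\Gamma+2\delta\otimes\delta$, we have $\tr(\Xi\Gamma)\leq C\epsilon N$.

For independent copies $\xi_j$ of a random vector and a bounded set $\mathcal H$, symmetrization and contraction \cite[Ch.~4 and~6]{LT} give
\begin{equation}\label{eq:sym}
\E\sup_{h\in\mathcal H}\frac1N\sum_j|\ip h{\xi_j}|\leq\sup_{h\in\mathcal H}\E|\ip h{\xi_1}|+\frac2N\E\sup_{h\in\mathcal H}\Big\langle h,\sum_j\varepsilon_j\xi_j\Big\rangle,
\end{equation}
where the $\varepsilon_j$ are independent random signs. Apply this first to the unit ball and $\xi_i=\Xi^{1/2}\phi_i$. It gives
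\[
\E\max_s|\Xi^{1/2}h_s|\leq\sqrt{\|\Xi\|\|\Gamma\|}+2\sqrt{\tr(\Xi\Gamma)/N}\leq C\sqrt\epsilon .
\]
Next write $\phi_j'=\zeta'_j\delta+\eta_j'$. Condition on the first batch and apply \eqref{eq:sym} to $\mathcal H=\{h_s\}$ and $\xi_j=\eta'_j$. It gives
\[
\E\max_s\frac1N\sum_j|\ip{h_s}{\eta_j'}|\leq\E\max_s|\Xi^{1/2}h_s|+\frac2{N^2}\sum_i\E\Big|\Big\langle\phi_i,\sum_j\varepsilon_j\eta_j'\Big\rangle\Big|\leq C\sqrt\epsilon ,
\]
because each expectation in the last sum is at most $\sqrt{N\tr(\Xi\Gamma)}$.

So with probability $1-o(1)$, uniformly in $s$,
\[
|\Xi^{1/2}h_s|=o(1),\qquad F(s)=|\ip{h_s}\delta|\cdot\frac1N\sum_j|\zeta_j'|+o(1).
\]
The variable $|\zeta|$ is bounded by $C$ and has mean at least $1/C$. Hence, with probability $1-o(1)$, its average over each batch lies in $[1/C,C]$, and
\[
\max_s|\ip{h_s}\delta|=\frac1N\sum_i|\zeta_i+\ip\delta{\eta_i}|\geq1/C .
\]
It follows that $F(s)\geq\rho_0\max F$ forces $|\ip{h_s}\delta|\geq1/C$. With $a=\ip{h_s}\delta$, we have $\E_\phi(\ip{h_s}\phi-a\zeta)^2=|\Xi^{1/2}h_s|^2=o(1)\,a^2$.
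\end{proof}

\subsection{From a discriminant to labels}

\begin{lemma}\label{lem:labels}
There are $\varrho,\epsilon,\Lambda>0$, depending only on $e$ and $w$, such that both versions of the algorithm succeed whenever \eqref{eq:params} holds and at most $\epsilon n$ points are set aside.
\end{lemma}
\begin{proof}
Let $n'$ be the number of test points, and let $t_i$ indicate that test point $i$ comes from component 1. Since $n'\geq1/(2\epsilon)$, with probability $1-o(1)$ each component supplies at least $wn'/2$ test points. Assume this event.

Suppose that the scores have the form
\begin{equation}\label{eq:two}
f_i=at_i+b+\xi_i,\qquad a\neq0,\qquad\frac1{n'}\sum_i\xi_i^2\leq\rho a^2,
\end{equation}
with $\rho$ small in terms of $w$. Then the average score lies between $b$ and $a+b$, at distance at least $w|a|/4$ from both. So splitting at the average mislabels a fraction at most $16\rho/w^2$. Using $b$ and $a+b$ as group centers shows that the within-group sum of squares is at most $C\rho a^2n'$. The total sum of squares is at least $a^2n'/C$. Thus both the error on the test points and the ratio of the two sums are at most $C\rho$.

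Once the reference points are fixed, $\zeta$ equals $t_i/\kappa$ plus a constant. So if the discriminant is $o(1)$-accurate, Markov's inequality gives \eqref{eq:two} with $\rho=o(1)$, with probability $1-o(1)$.

We next show that the linear split is reliable whenever it is accepted. Condition on its discriminant and on the reference points. The scores are $f_i=at_i+b+\sigma_{(i)}g_i$, where $\sigma_{(i)}$ depends only on the component, and $g_i$ has mean zero and unit variance given the component. Let $\sigma$ be the larger of the two values of $\sigma_{(i)}$. For the corresponding component, the first, third and fifth quintile intervals of $g_i$ are at least $1/5$ apart, since its density is at most $1$.

With probability $1-o(1)$, each of these intervals receives at least $wn'/10$ test points of that component, and $\sum_ig_i^2\leq2n'$. Any two centers leave one of the three intervals at distance at least $1/10$ from both. Hence the within-group sum of squares is at least $n'\sigma^2/C$. The total sum of squares is at most $n'(2a^2+4\sigma^2)$. For small $\varrho$, acceptance therefore implies $\sigma^2<C\varrho a^2$. Then \eqref{eq:two} holds with $\rho=C\varrho$, and the error on the test points is at most $C\varrho$.

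Fix $\varrho$ so that this error is at most $e/2$. Then take $\epsilon$ small and $\Lambda$ as in Lemma~\ref{lem:good}. If $\phi^{\rm lin}$ is good, Lemma~\ref{lem:power} or~\ref{lem:cut} shows that the linear split is accepted with probability $1-o(1)$. If it is not good, the same lemmas and Lemma~\ref{lem:good} show that the quadratic split has error $o(1)$ with probability $1-o(1)$. In both cases the expected error, including the points set aside, is at most $e/2+\epsilon+o(1)\leq e$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Take $\epsilon$ and $\Lambda$ from Lemma~\ref{lem:labels}. Implied constants now depend on $e$ and $w$. Note that $M\geq c^{-2}$, so the hypothesis of the theorem gives $pc^2\geq\Lambda$. The linear feature needs $O(J)=O(\ell)$ projections and $O(np)$ operations in all, so we count only the quadratic feature.

\emph{The case $n\geq p$.} Here $M\geq p/(2nc^4)$. Choose
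\[
N=\min\Big\{\Big\lfloor\frac{\epsilon n}{20\ell}\Big\rfloor,\ p^2\Big\},\qquad r=\Big\lceil\frac\Lambda{c^2}+\frac{\Lambda p}{Nc^4}\Big\rceil .
\]
Then $J\leq1.5\ell+1$, and the number of points set aside is $4N(J+1)+3\leq\epsilon n$. If $N=p^2$, then $p/(Nc^4)\leq c^{-2}$. So in either case $r=O(M\ell)$, which is at most $p$ by hypothesis. Thus \eqref{eq:params} holds.

The vectors $PX_i$ are obtained with $r$ projections. Since $\ip h\phi=\ip{Pu}{hv}$, evaluating $h\in\R^{r\times p}$ takes one projection for each of its rows. Each row of the next iterate is a weighted sum of data points with known weights, and takes one more projection. The total is $O(r(J+1))=O(M\ell^2)$. Each round involves only its own batch and costs $O(Npr)$ operations. Including the final scoring, the running time is $O(npr)=O(npM\ell)$.

\emph{The case $n<p$.} Here $M\geq1/(2c^4)$. Choose $r=p$ and $N=\lceil\Lambda c^{-4}\rceil=O(M)$. Then \eqref{eq:params} holds, and the number of points set aside is $O(M\ell)$, which is at most $\epsilon n$ by hypothesis. Each vector $u$ or $v$ in a batch is obtained with one projection. We store $h_j$ as a sum of $N$ matrices of rank one, so a round costs $O(N^2p)$ operations and the final scoring takes $2N$ projections. The totals are $O(N\ell)=O(M\ell)$ projections and $O(N^2p\ell+npN)=O(npM)$ operations. \hfill$\square$

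\subsection{Proof of Theorem~\ref{thm:const}}
Choose $r=p$ and $N=\lceil\Lambda c^{-4}\rceil$, and use the cut-norm step. The hypotheses give \eqref{eq:params} and $8N+3\leq\epsilon n$, so Lemma~\ref{lem:labels} applies. Reading the vectors $u,v$ of both batches takes $4N$ projections. The numbers $\ip{\phi_i}{\phi'_j}$ are then computed in $O(N^2p)=O(npN)$ operations, and $s$ is found in time polynomial in $N$. Since $h_s$ is a sum of $N$ matrices of rank one, scoring takes $O(N)$ further projections. \hfill$\square$

\end{document}
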